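# The Price of Predictability in Replication for Straggler Mitigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master assigns $N$ tasks redundantly to $N$ i.i.d. workers, and each worker needs time proportional to the size of its batch. Behrouzi-Far and Soljanin showed that, among balanced assignments, the fastest one and the most predictable one can be very different. We determine this trade-off as $N\to\infty$ over all static assignments, with arbitrary batch sizes and overlaps. The service time distribution is fixed, has a positive minimum, and satisfies regularity conditions that hold for the shifted-exponential and Pareto distributions. For $0<\beta<1$, a coefficient of variation (CoV) of $N^{-\beta}$ multiplies the minimum average job compute time by $1+2\beta+o(1)$. A CoV within a fixed factor $c>1$ of the smallest possible multiplies it by $3c/(c-1)+o(1)$. With balanced assignments, the corresponding factors are at least of order $N^\beta/\log N$ and $N/\log N$. We also prove a covering inequality for batches of unequal sizes. For shifted-exponential and Pareto service times, it shows that no assignment improves on the best balanced average by more than $o(1)$.

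## I. Introduction

A distributed job is only as fast as its last task. Slow workers, or *stragglers*, therefore make latency both large and erratic, and operators care about both effects [1]. Redundancy is a standard remedy. It has been studied in the form of replication in, e.g., [2], and in the form of coding in, e.g., [3], [4].

We work in the master-worker model of Behrouzi-Far and Soljanin [5]. They split a job into equal batches, give each batch equally many workers, and optimize the number of batches. For a fixed shifted-exponential or Pareto distribution and large $N$, their fastest assignment has average compute time of order $\log N$. Their most predictable assignment, the one with the smallest CoV, gives the entire job to every worker and has average compute time of order $N$. They conclude that the two objectives conflict. They leave open the optimization over general batching schemes, as well as the design of assignments for predictability.

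The related extremal results that we know of assume batches of one size. In that case, optimality of disjoint batches for a deadline follows from Finner's inequality [6] when the size divides $N$. A similar argument for counting dominating sets appears in [7]. Zderzhikov and Shabanov [8] recently proved the analogous statement for the coupon collector with groups of a fixed size. Sarmasarkar and Pillai [9] optimize, under equal loads, the variance of the *number* of completed tasks. For sets of varying sizes, Falgas-Ravry, Larsson and Markström [10] give first-order bounds on covering times. These works do not determine how predictable a job can be at a given average compute time.

In this paper, we allow each worker to receive any set of tasks, and find how far the results of [5] can be improved. Our contributions are the following.

First, we bound the probability that an arbitrary assignment meets a deadline. The bound holds for every service time distribution and is exact for all non-overlapping assignments. For shifted-exponential and Pareto service times, it gives the minimum average job compute time up to an additive $o(1)$, and a balanced assignment attains this value.

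Second, we show that the trade-off with predictability can be improved exponentially. For the regular distributions defined in Sec. II, one large, heavily replicated batch brings the CoV within any fixed factor $c>1$ of its minimum, while the average stays $O(\log N)$.

Third, we prove a matching lower bound. For regular distributions, the least average at CoV $\varepsilon\le1$ is
$$
(1+o(1))\,\frac{\log (N/\varepsilon^2)}{\kappa\,(1-\varepsilon_{\min}/\varepsilon)},
$$
provided that $\varepsilon_{\min}/\varepsilon$ is bounded above by a constant less than 1. Here $\varepsilon_{\min}$ is the smallest CoV of any assignment, and $\kappa$ is an explicit constant of the distribution.

Finally, for shifted-exponential and Pareto service times, we find the minimum variance up to a factor $1+o(1)$. This holds along a grid of averages extending from near the optimum to almost three times the optimum.

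Sec. II gives the model. Sec. III treats deadlines and the average compute time, Sec. IV treats predictability, and Sec. V concludes. Proofs are in the Appendix.

## II. System Model

### A. System Architecture and Task Batching Schemes

An *assignment* gives worker $i\in\{1,\dots,N\}$ a batch $S_i\subseteq\{1,\dots,N\}$ of $\ell_i=|S_i|$ tasks, and every task lies in some batch. The assignment is fixed in advance. Idle workers are allowed and are omitted from all sums. Worker $i$ reports once, at time $X_i=\ell_i\tau_i$, where the $\tau_i$ are i.i.d. copies of the task service time $\tau$. This is the server-dependent scaling of [4], [5]. The job compute time and its CoV are
$$
T=\max_j\ \min_{i:\,j\in S_i}X_i,\qquad \mathrm{CoV}[T]=\frac{\sqrt{\mathrm{Var}[T]}}{\mathbb E[T]}.
$$
The CoV is taken to be infinite when $\mathbb E[T^2]=\infty$.

*1) Balanced Batches:* An assignment is *non-overlapping* if any two batches are equal or disjoint. We call it *balanced* if, in addition, each batch has as many workers as tasks and the batch sizes differ by at most one. When all sizes equal $\ell$, this is the scheme of [5] with $N/\ell$ batches. Allowing two adjacent sizes removes the requirement that $\ell$ divide $N$. The case $\ell=N$ is called *full diversity*.

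*2) Paced Batches:* A *paced* assignment gives one batch of logarithmic size to a large group of workers. The remaining tasks are split into batches that almost always finish earlier. The job then ends when the fastest member of the large group reports, and that time is sharply concentrated.

*3) An Example:* Let $N=1000$, and let $\tau-1$ be exponential with mean 1. Full diversity has average $1001$ and CoV $1/1001$. Now give one batch of 40 tasks to 520 workers, and split the other 960 tasks into pairs, one for each remaining worker. The large batch takes time 40 plus an exponential variable of mean $1/13$. The additional delay caused by the pairs has second moment at most $480\cdot 8e^{-19}<2.2\cdot10^{-5}$. Hence $\mathbb E[T]<40.1$ and $\mathrm{CoV}[T]<0.00204$. By Lemma 1 below, a balanced assignment with such a CoV has average at least 490.

### B. Service Time Model

Write $\bar F(x)=\Pr\{\tau>x\}=e^{-H(x)}$.

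**Definition 1.** The service time is **regular** if there is $\Delta>0$ such that $H(x)=0$ for $x\le\Delta$ and $H(x)=\int_\Delta^x r(y)\,dy$ for $x\ge\Delta$, where

- the hazard rate $r$ is continuous and bounded on $[\Delta,\infty)$,
- $x\,r(x)\bar F(x)^{1/2}$ is bounded, and
- $\bar F(x)\le (x/\Delta)^{-p}$ for some $p>0$ and all $x\ge\Delta$.

We put $r=0$ below $\Delta$ and define three positive, finite constants:
$$
\kappa=\sup_{x>0}\frac{H(x)}x,\qquad a=\Delta\, r(\Delta),\qquad R=\sup_x r(x).
$$
Both distributions for which [5] studies predictability are regular.

| Distribution | $\bar F(x)$ for $x\ge\Delta$ | $\kappa$ | $a$ | $R$ |
|---|---|---|---|---|
| Shifted-exponential | $e^{-\mu(x-\Delta)}$ | $\mu$ | $\mu\Delta$ | $\mu$ |
| Pareto | $(x/\Delta)^{-\alpha}$ | $\alpha/(e\Delta)$ | $\alpha$ | $\alpha/\Delta$ |

In asymptotic statements, the distribution is fixed and $N\to\infty$. Logarithms are natural, and $x_+=\max(x,0)$. We write $G$ for a Gumbel variable, with $\Pr\{G\le u\}=\exp(-e^{-u})$. Its mean is Euler's constant $\gamma$.

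## III. Compute Time with Unequal Batches

In this section, we bound the compute time of an arbitrary assignment. Suppose each worker divides one unit of credit equally among its tasks. Task $j$ then receives the *share*
$$
\rho_j=\sum_{i:\,j\in S_i}\frac1{\ell_i},
$$
and the shares add up to the number of non-idle workers. Let $\mathcal L_j$ be the set of sizes of the batches containing $j$.

**Theorem 1.** *With any service time distribution and any number of workers, every assignment satisfies, for all $t>0$,*
$$
\Pr\{T\le t\}\le\prod_{j=1}^N\ \max_{\ell\in\mathcal L_j}\Bigl(1-\bar F(t/\ell)^{\rho_j\ell}\Bigr)^{1/\ell}. \tag{1}
$$
*Equality holds for every non-overlapping assignment.*

When all batches have the same size, (1) is a case of Finner's inequality. The new point is that, in this bound, a task gains nothing by spreading its share over several sizes. Our proof follows Finner's method of applying Hölder's inequality one variable at a time. We let the exponent vary with the worker, and take the workers in increasing order of batch size. In this order, the different exponents can be merged into one.

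The shares can be eliminated at a small cost. For $t>\Delta$, define
$$
M(t)=\max_{\ell\in\mathbb N,\ 1\le\ell\le t/\Delta}\bigl[\ell H(t/\ell)+\log\ell\bigr],\qquad \Lambda(t)=Ne^{-M(t)}.
$$
Thus $\Lambda(t)$ is the minimum over these $\ell$ of $(N/\ell)\bar F(t/\ell)^\ell$. When $\ell$ divides $N$, this expression is the expected number of balanced batches of size $\ell$ that are unfinished at time $t$.

**Corollary 1.** *With regular service time, every assignment satisfies, for all $t>\Delta$,*
$$
\Pr\{T\le t\}\le\exp\Bigl[-\Bigl(1-\frac{\log(t/\Delta)}{M(t)}\Bigr)\Lambda(t)\Bigr].
$$

This bound is precise enough to give the constant term of the optimum average. Define
$$
t_N=\begin{cases}\displaystyle\min_{\ell\in\mathbb N,\ \ell\ge1}\Bigl[\ell\Delta+\frac1\mu\log\frac N\ell\Bigr]&\text{(shifted-exponential)},\\[3mm] \displaystyle\frac{e\Delta}{\alpha}\bigl(\log N-\log\log N+\log\alpha\bigr)&\text{(Pareto)}.\end{cases}
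$$

**Theorem 2.** *With shifted-exponential or Pareto service time, the minimum average job compute time over all assignments is*
$$
t_N+\gamma/\kappa+o(1).
$$
*A balanced assignment achieves this value.*

For these two distributions, therefore, overlaps and unequal sizes improve the average alone by at most a vanishing amount.

## IV. Optimum Trade-off Between Average and Predictability

Let $m_N(\varepsilon)$ be the minimum of $\mathbb E[T]$ over all assignments with $\mathrm{CoV}[T]\le\varepsilon$. It is infinite if there is no such assignment.

### A. Regular Distributions

We begin with the limitation of balanced assignments.

**Lemma 1.** *With regular service time, every balanced assignment has $\mathrm{Var}[T]\ge1/R^2$. Hence, if its CoV is at most $\varepsilon$, then $\mathbb E[T]\ge 1/(R\varepsilon)$.*

Paced assignments have no such variance floor. In the next lemma, $\vartheta$ is the fraction of workers on the pacing batch, $Y$ is the relative fluctuation of that batch, and $D$ is the relative delay caused by the other batches.

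**Lemma 2.** *With regular service time, fix $\vartheta,\eta\in(0,1)$. Let $n\to\infty$, and let $t$ be a multiple of $\Delta$ with $t\to\infty$ and $t=O(\log n)$. For large $n$, there is a non-overlapping assignment of $n$ tasks to $n$ workers whose compute time is $t(1+Y+D)$, where $Y,D\ge0$ and*
$$
\mathbb E[Y]\sim\sqrt{\mathrm{Var}[Y]}\sim\frac1{a\vartheta n},\qquad \mathbb E[D^2]\le n\,e^{-(1-\eta)(1-\vartheta)\kappa t}.
$$

Conversely, every highly predictable assignment needs many workers that cannot report until shortly before the average compute time, or later.

**Lemma 3.** *With regular service time, consider a sequence of assignments with average $m$ and CoV at most $\varepsilon$, where $\varepsilon>0$ and $\varepsilon\sqrt N\to0$. For fixed $\delta>0$, let $K_\delta$ be the number of workers with $\ell_i\Delta>m/(1+\delta)$. Then*
$$
\liminf_{N\to\infty}\ a\varepsilon K_\delta\ge1 .
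$$

These workers do almost nothing to get tasks finished by time $m$, so the remaining workers must carry the job. This leads to our main result.

**Theorem 3.** *With regular service time, the minimum average job compute time over all assignments is $(1+o(1))\kappa^{-1}\log N$. The minimum CoV is $\varepsilon_{\min}=(1+o(1))/(aN)$, which full diversity attains asymptotically. Let $0<\varepsilon_N\le1$ and suppose that $1/(aN\varepsilon_N)\to\theta$.*

- *If $\theta<1$, then*
$$
m_N(\varepsilon_N)=(1+o(1))\,\frac{\log(N/\varepsilon_N^2)}{(1-\theta)\kappa},
$$
*and non-overlapping assignments achieve this value.*
- *If $\theta=1$, then $m_N(\varepsilon_N)/\log N\to\infty$.*
- *If $\theta>1$, then for large $N$ no assignment has CoV at most $\varepsilon_N$.*

The following table compares Lemma 1 with Theorem 3.

| Target CoV | Average with balanced assignments | Optimum average |
|---|---|---|
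| $N^{-\beta}$, $0<\beta<1$ | $\ge N^\beta/R$ | $\sim(1+2\beta)\,\kappa^{-1}\log N$ |
| $c/(aN)$, $c>1$ | $\ge aN/(cR)$ | $\sim\dfrac{3c}{c-1}\,\kappa^{-1}\log N$ |

The price of predictability is thus the same for all regular distributions, whether light-tailed or heavy-tailed. For instance, a CoV of twice the minimum asymptotically costs a factor of six in the average.

### B. Shifted-Exponential and Pareto Distributions

For these two distributions, Corollary 1 also gives the leading constant of the minimum variance.

**Theorem 4.** *With shifted-exponential or Pareto service time, fix $\eta\in(0,1)$. Let $t=t(N)$ be a multiple of $\Delta$ with*
$$
t_N-O(1)\le t\le(3-\eta)\kappa^{-1}\log N,
$$
*and put $V=\kappa^{-1}\bigl(G+\log\Lambda(t)\bigr)_+$.*

- *There are non-overlapping assignments with $\mathbb E[T]=t+\mathbb E[V]+o(1)$ and $\mathrm{Var}[T]=(1+o(1))\mathrm{Var}[V]$.*
- *Every sequence of assignments with $\mathbb E[T]\le t+\mathbb E[V]+o(1)$ has $\mathrm{Var}[T]\ge(1-o(1))\mathrm{Var}[V]$.*

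*If $t-t_N\to\infty$, then $\mathbb E[V]\to0$ and $\mathrm{Var}[V]\sim2\Lambda(t)/\kappa^2$.*

With shifted-exponential service time, the last expression equals $2\mu^{-2}e^{-\mu(t-t_N)}$. In this range, the optimum variance falls exponentially with the extra time allowed.

Pacing gains predictability by removing early completions, and does not make the job faster. A master could imitate it by withholding the result until a fixed time. The lower bounds of Theorem 4, and of Theorem 3 with $\theta=0$, also apply to such a master, because they use only upper bounds on $\Pr\{T\le t\}$.

## V. Conclusion

We optimized over all static assignments of $N$ tasks to $N$ workers. For shifted-exponential and Pareto service times, balanced batches minimize the average job compute time up to $o(1)$. They are far from optimal once predictability is required. For every regular distribution, a CoV within a fixed factor $c>1$ of the minimum costs a constant factor in the average, and we determined that factor. The growth of $m_N(\varepsilon)$ when $\varepsilon/\varepsilon_{\min}\to1$ remains open, as does the exact minimum variance between the grid points of Theorem 4.

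## Appendix

### A. Proof of Theorem 1

Put $q_\ell=\bar F(t/\ell)=e^{-h_\ell}$. We prove (1) for arbitrary numbers $q_\ell\in[0,1]$. Both sides are continuous in them, so we may assume $0<q_\ell<1$. Order the workers so that $\ell_1\le\ell_2\le\cdots$.

*Step 1: a product bound.* For each task $j$, set $z_{j,0}=0$. If $j\notin S_k$, set $z_{j,k}=z_{j,k-1}$. If $j\in S_k$, define $z_{j,k}\in(z_{j,k-1},1)$ by
$$
1-z_{j,k}^{\ell_k}=q_{\ell_k}\bigl(1-z_{j,k-1}^{\ell_k}\bigr). \tag{2}
$$
Let $P_k(U)$ be the probability that every task in the set $U$ is completed by time $t$ by one of the first $k$ workers. We claim that $P_k(U)\le\prod_{j\in U}z_{j,k}$ for all $U$.

This holds for $k=0$. For the induction step, put $A=U\cap S_k$, $\ell=\ell_k$ and $q=q_\ell$. Conditioning on worker $k$ gives
$$
P_k(U)=(1-q)P_{k-1}(U\setminus A)+qP_{k-1}(U)\le\Bigl(1-q+q\prod_{j\in A}z_{j,k-1}\Bigr)\prod_{j\in U\setminus A}z_{j,k}.
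$$
Since $|A|\le\ell$, Hölder's inequality on the two-point space with weights $1-q$ and $q$ bounds the first factor by
$$
\prod_{j\in A}\bigl(1-q+qz_{j,k-1}^\ell\bigr)^{1/\ell}=\prod_{j\in A}z_{j,k}.
$$
This proves the claim. Thus $\Pr\{T\le t\}\le\prod_jz_j$, where $z_j$ is the final value of $z_{j,k}$.

*Step 2: merging the sizes.* Fix $j$, and for $0<u<1$ define
$$
\varphi_\ell(u)=\frac{u^{\ell-1}}{h_\ell(1-u^\ell)}.
$$
If $j\in S_k$, then (2) says that the integral of $\varphi_{\ell_k}$ from $z_{j,k-1}$ to $z_{j,k}$ equals $1/\ell_k$. Therefore
$$
\rho_j=\int_0^{z_j}\varphi_{s(u)}(u)\,du,
$$
where $s$ is a nondecreasing step function with values in $\mathcal L_j$.

For $\ell<\ell'$, the ratio
$$
\frac{\varphi_{\ell'}(u)}{\varphi_\ell(u)}=\frac{h_\ell}{h_{\ell'}}\cdot\frac{w-1}{w^{\ell'/\ell}-1},\qquad w=u^{-\ell},
$$
is increasing in $u$, by convexity of $w^{\ell'/\ell}$. Suppose the first two steps of $s$ take the value $\ell$ on $(0,v]$ and the value $\ell'>\ell$ on $(v,v']$.

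- If $\varphi_{\ell'}(v)\ge\varphi_\ell(v)$, then $\varphi_{\ell'}\ge\varphi_\ell$ on $(v,v']$. Replace $\ell'$ by $\ell$ there.
- Otherwise, $\varphi_{\ell'}\le\varphi_\ell$ on $(0,v]$. Replace $\ell$ by $\ell'$ there.

In either case the integral does not increase, and $s$ remains nondecreasing with one step fewer. By repetition, some $\ell\in\mathcal L_j$ satisfies
$$
\rho_j\ge\int_0^{z_j}\varphi_\ell(u)\,du=\frac{-\log(1-z_j^\ell)}{\ell h_\ell}.
$$
Hence $z_j\le(1-q_\ell^{\rho_j\ell})^{1/\ell}$, which proves (1).

In a non-overlapping assignment, the tasks of a batch with $\ell$ tasks and $d$ workers have $\rho_j=d/\ell$. Together they contribute $1-q_\ell^d$ to (1), so equality holds. ∎

### B. Proof of Corollary 1

Write $M=M(t)$ and $\zeta=\log(t/\Delta)/M$. We may assume $\zeta<1$. Delete the workers with $\ell_i>t/\Delta$, since they cannot report by time $t$. If some task is left without a worker, then $\Pr\{T\le t\}=0$. Otherwise, apply Theorem 1 to the remaining workers, whose shares satisfy $\sum_j\rho_j\le N$.

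Put $x_j=(1-\rho_j)M$. For every $\ell\le t/\Delta$,
$$
\rho_j\ell H(t/\ell)+\log\ell\le\rho_jM+(1-\rho_j)\log\ell\le M-x_j+\zeta(x_j)_+ .
$$
Using $-\log(1-y)\ge y$ in (1), we obtain
$$
-\log\Pr\{T\le t\}\ge e^{-M}\sum_je^{x_j-\zeta(x_j)_+}.
$$
The inequality $e^y\ge1+y$ shows, separately for $x\ge0$ and $x<0$, that $e^{x-\zeta x_+}\ge(1-\zeta)(1+x)$. Since $\sum_jx_j\ge0$, the right side above is at least $(1-\zeta)Ne^{-M}$. ∎

### C. Proof of Theorem 2

*Tail estimates.* In the shifted-exponential case, let $\ell(t)=\ell^*$ be a positive integer maximizing $\log\ell-\mu\Delta\ell$, and let $b(t)$ be this maximum. In the Pareto case, let $\ell(t)=\lceil t/(e\Delta)\rceil$ and $b(t)=\log(t/(e\Delta))$. As $t\to\infty$,
$$
M(t)=\kappa t+b(t)+o(1),\qquad \frac N{\ell(t)}\bar F\bigl(t/\ell(t)\bigr)^{\ell(t)}\sim\Lambda(t). \tag{3}
$$
In the first case, this follows from $\ell H(t/\ell)=\mu(t-\ell\Delta)$. In the second, write $\ell=yt/(e\Delta)$ with $0<y\le e$. Then
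$$
\ell H(t/\ell)+\log\ell-\kappa t-b(t)=\log y-\kappa t\,(1-y+y\log y).
$$
This is at most $(y-1)-\kappa t(y-1)^2/(2e)\le e/(2\kappa t)$. At $\ell=\ell(t)$ we have $y=1+O(1/t)$, and it is $O(1/t)$ in absolute value. This proves (3). It follows that $\Lambda(t_N+u)\to e^{-\kappa u}$ for each fixed $u$.

Next, with $\ell=\ell(t)$, put $g_t(u)=\bigl[\bar F((t+u)/\ell)/\bar F(t/\ell)\bigr]^\ell$. For large $t$ and $t+u\ge\ell\Delta$, this equals $e^{-\kappa u}$ or $(1+u/t)^{-\alpha\ell}$, respectively. Hence
$$
g_t(u)\to e^{-\kappa u}\quad(u\in\mathbb R),\qquad g_t(u)\le(1+\kappa u/3)^{-3}\quad(u\ge0,\ t\text{ large}), \tag{4}
$$
where the Pareto bound uses Bernoulli's inequality and $\alpha\ell\ge\kappa t$.

*Lower bound.* For any sequence of assignments, Corollary 1 gives
$$
\limsup_{N\to\infty}\Pr\{T\le t_N+u\}\le\exp(-e^{-\kappa u}).
$$
Since $b$ is nondecreasing, (3) and Corollary 1 also give constants $t_*,c>0$ such that
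$$
\Pr\{T\le t_N-u\}\le\exp(-ce^{\kappa u}),\qquad 0\le u\le t_N-t_*.
$$
Now write
$$
\mathbb E[T]-t_N=\int_0^\infty\Pr\{T>t_N+u\}\,du-\int_0^{t_N}\Pr\{T\le t_N-u\}\,du.
$$
The range $u>t_N-t_*$ contributes at most $t_*\Pr\{T\le t_*\}=o(1)$ to the second integral. Apply Fatou's lemma to the first integral, and its dominated reverse form to the second. This yields $\liminf(\mathbb E[T]-t_N)\ge\mathbb E[G]/\kappa=\gamma/\kappa$.

*Upper bound.* Put $\ell=\ell(t_N)=O(\log N)$. Use the balanced assignment with $\lfloor N/\ell\rfloor$ batches, of which fewer than $\ell$ have size $\ell+1$ and the rest have size $\ell$. For both distributions,
$$
\bar F\bigl(s/(\ell+1)\bigr)^{\ell+1}\le e^a\bar F(s/\ell)^\ell,\qquad s\ge(\ell+1)\Delta.
$$
Fix $v>0$. By (3), the expected number of batches unfinished at time $t_N+u$ is $(1+o(1))g_{t_N}(u)$, uniformly in $u\ge-v$. The batches are independent, and each is unfinished with probability $o(1)$. Thus $\Pr\{T>t_N+u\}\to\Pr\{G/\kappa>u\}$. By the union bound, (4) and dominated convergence,
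$$
\mathbb E[T]-t_N\le\mathbb E[\max(T-t_N,-v)]\to\mathbb E[\max(G/\kappa,-v)].
$$
Letting $v\to\infty$ completes the proof. ∎

### D. Proof of Lemma 1

We use the following standard fact. If $Q(z)=\Pr\{Z>z\}$ is locally absolutely continuous and $\lambda>0$, then
$$
-Q'\le\lambda Q\ \text{ almost everywhere}\quad\Longrightarrow\quad\mathrm{Var}[Z]\ge\lambda^{-2}. \tag{5}
$$
Indeed, $e^{\lambda z}Q(z)$ is nondecreasing, so $Q>0$ and $-\log Q$ is $\lambda$-Lipschitz. The variable $-\log Q(Z)$ is exponential with variance 1. A $\lambda$-Lipschitz map multiplies variance by at most $\lambda^2$, which proves (5).

A batch with $\ell$ tasks and $\ell$ workers has hazard rate $r(t/\ell)\le R$. Since the batches are independent, the density of $T$ at $t$ is at most
$$
R\Pr\{\text{exactly one batch is unfinished at time }t\}\le R\Pr\{T>t\}.
$$
Now apply (5). ∎

### E. Proof of Lemma 2

Give one batch of $L=t/\Delta$ tasks to $K=\lceil\vartheta n\rceil$ workers. It finishes at time $t(1+Y)$, where $\Delta(1+Y)$ is the minimum of $K$ service times. For $y\ge0$,
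$$
\Pr\{aKY>y\}=\exp\Bigl[-KH\Bigl(\Delta+\frac{\Delta y}{aK}\Bigr)\Bigr]\to e^{-y}.
$$
When $pK\ge3$, this probability is at most $(1+y/(aK))^{-pK}\le(1+py/(3a))^{-3}$. The first two moments of $aKY$ therefore converge, and
$$
\mathbb E[Y]\sim\sqrt{\mathrm{Var}[Y]}\sim\frac1{aK}. \tag{6}
$$

Choose a fixed $x>\Delta$ with $H(x)/x>(1-\eta/2)\kappa$, and put $\ell=\lfloor t/x\rfloor$. Split the other tasks into $B=\lceil(n-L)/\ell\rceil$ batches of size at most $\ell$. Give each of them at least
$$
d=\lfloor(n-K)/B\rfloor\sim(1-\vartheta)t/x
$$
workers. Let $W$ be the time at which all these batches are complete. For $s\ge1$ and large $n$,
$$
\Pr\{W>st\}\le n\bar F(sx)^d\le n\bar F(x)^{d-3/p}s^{-3}.
$$
The compute time is $t(1+Y+D)$, where $D=(W/t-1-Y)_+\le(W/t-1)_+$. Since $\int_1^\infty2(s-1)s^{-3}\,ds=1$, we obtain, for large $n$,
$$
\mathbb E[D^2]\le n\,e^{-(d-3/p)H(x)}\le n\,e^{-(1-\eta)(1-\vartheta)\kappa t}.\qquad∎
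$$

### F. Proof of Lemma 3

We use the Margulis–Russo formula and the usual square-root bound on the total influence of a monotone function (see [11]). Both are derived below in the form we need. Since $K_\delta$ is nondecreasing in $\delta$, we may assume $\delta\le1$. Call the workers counted by $K_\delta$ *heavy*, and the others *light*.

Put $x_i=t/\ell_i$ and $q_i=\bar F(x_i)$. The event $\{T>t\}$ is a fixed increasing function of the independent indicators $\mathbf 1\{X_i>t\}$. Hence $Q(t)=\Pr\{T>t\}$ is a multilinear polynomial in the $q_i$. Its partial derivatives $I_i$ satisfy $0\le q_iI_i\le Q(t)$. The function $Q$ is Lipschitz in $t$, and almost everywhere
$$
-tQ'(t)=\sum_ix_ir(x_i)\,q_iI_i. \tag{7}
$$

Suppose $|t/m-1|\le\delta/4$. A heavy worker has $x_i\le(1+2\delta)\Delta$. It contributes at most $a_\delta Q(t)$ to (7), where
$$
a_\delta=\sup_{x\le(1+2\delta)\Delta}x\,r(x).
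$$
A light worker has $x_i\ge(1+\delta/2)\Delta$. By regularity, $0<q_i<1$ and
$$
x_ir(x_i)\sqrt{q_i/(1-q_i)}\le C_\delta
$$
for a constant $C_\delta$. For the light workers, the variables $(\mathbf 1\{X_i>t\}-q_i)/\sqrt{q_i(1-q_i)}$ are orthonormal. Their inner products with $\mathbf 1\{T>t\}$ are $\sqrt{q_i(1-q_i)}\,I_i$. Bessel's inequality gives $\sum_{\text{light}}q_i(1-q_i)I_i^2\le1$. By Cauchy–Schwarz, the light workers contribute at most $C_\delta\sqrt N$ to (7). Thus
$$
-tQ'(t)\le a_\delta K_\delta\,Q(t)+C_\delta\sqrt N. \tag{8}
$$

Suppose that $a_\delta\varepsilon K_\delta\le\lambda$ along a subsequence, for some $\lambda\in(0,1)$. Put $Z_N=(T-m)/(\varepsilon m)$ and $Q_N(z)=\Pr\{Z_N>z\}$. By (8) and $\varepsilon\sqrt N\to0$,
$$
-Q_N'(z)\le\lambda Q_N(z)+o(1)
$$
almost everywhere, uniformly on each bounded interval.

Since $\mathbb E[Z_N^2]\le1$, a further subsequence converges in distribution to a variable $Z$ with $\mathbb E[Z^2]\le1$. Let $Q_\infty$ be its survival function. Integrating and passing to the limit gives
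$$
Q_\infty(y)-Q_\infty(z)\le\lambda\int_y^zQ_\infty(u)\,du
$$
at all continuity points $y<z$. Hence $Q_\infty$ is Lipschitz and $-Q_\infty'\le\lambda Q_\infty$ almost everywhere. By (5), $\mathrm{Var}[Z]\ge\lambda^{-2}>1$, a contradiction.

Therefore $\liminf\varepsilon K_\delta\ge1/a_\delta$. For every $\delta'<\delta$ we have $K_\delta\ge K_{\delta'}$, and $a_{\delta'}\to a$ as $\delta'\to0$. The lemma follows. ∎

### G. Proof of Theorem 3

Write $\varepsilon=\varepsilon_N$.

*Minimum CoV.* By (6) with $K=N$, full diversity has CoV $(1+o(1))/(aN)$. Suppose the CoV were at most $c/(aN)$ along a subsequence, for some $c\in(0,1)$. Lemma 3 would then give $K_\delta>N$ for large $N$, which is impossible. This determines $\varepsilon_{\min}$ and settles the case $\theta>1$. From now on $\theta\le1$, so that
$$
\log N\le\log(N/\varepsilon^2)\le3\log N+O(1).
$$

*Upper bound for $\theta<1$.* Fix $\vartheta\in(\theta,1)$ and $\eta\in(0,1)$. Apply Lemma 2 with $n=N$, taking for $t$ the least multiple of $\Delta$ that is at least
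$$
\frac{\log(N/\varepsilon^2)}{(1-\eta)^2(1-\vartheta)\kappa}.
$$
Then $\mathbb E[D^2]\le N(\varepsilon^2/N)^{1/(1-\eta)}=o(\varepsilon^2)$. Consequently, $t\le\mathbb E[T]=(1+o(1))t$ and
$$
\mathrm{CoV}[T]\le\sqrt{\mathrm{Var}[Y]}+\sqrt{\mathbb E[D^2]}=\bigl(\theta/\vartheta+o(1)\bigr)\varepsilon.
$$
This is less than $\varepsilon$ for large $N$. Now let $\eta\to0$ and $\vartheta\to\theta$.

*Lower bound.* Finner's inequality [6] states the following. If events $A_j$ are determined by independent variables, and each variable affects at most $k$ of the events, then $\Pr\{\bigcap_jA_j\}\le\prod_j\Pr\{A_j\}^{1/k}$.

For $t>\Delta$, let $A_j$ be the event that task $j$ is complete by time $t$. Then $\Pr\{A_j\}=1-e^{-H_j}$, where $H_j=\sum_{i:\,j\in S_i}H(t/\ell_i)$. Only workers with $\ell_i\le t/\Delta$ affect these events. Finner's and Jensen's inequalities give
$$
-\log\Pr\{T\le t\}\ge\frac\Delta t\sum_je^{-H_j}\ge\frac{N\Delta}t\exp\Bigl[-\frac1N\sum_i\ell_iH(t/\ell_i)\Bigr]. \tag{9}
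$$

Consider assignments with CoV at most $\varepsilon$ and average $m$. It suffices to treat subsequences on which $m=O(\log N)$. Fix $\delta\in(0,1)$ and set $t=(1+\delta)m$. By Cantelli's inequality, the left side of (9) is at most $\log(1+\varepsilon^2/\delta^2)\le\varepsilon^2/\delta^2$. Therefore
$$
\frac1N\sum_i\ell_iH(t/\ell_i)\ge\log\frac N{\varepsilon^2}-\log\frac t{\Delta\delta^2}=(1-o(1))\log\frac N{\varepsilon^2}. \tag{10}
$$

Every worker satisfies $\ell_iH(t/\ell_i)\le\kappa t$. A worker counted by $K_\delta$ has $t/\ell_i<(1+\delta)^2\Delta$. Since $H$ vanishes below $\Delta$, such a worker satisfies the stronger bound
$$
\ell_iH(t/\ell_i)\le\omega_\delta t,\qquad\omega_\delta=H\bigl((1+\delta)^2\Delta\bigr)/\Delta.
$$
Moreover, $\liminf K_\delta/N\ge\theta$. This is trivial for $\theta=0$. For $\theta>0$ we have $\varepsilon=O(1/N)$, and it follows from Lemma 3. Thus (10) implies
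$$
(1+\delta)\bigl[(1-\theta)\kappa+\omega_\delta+o(1)\bigr]\,m\ge(1-o(1))\log(N/\varepsilon^2).
$$
Since $\omega_\delta\to0$ as $\delta\to0$, this proves the claims for $\theta<1$ and $\theta=1$.

*Minimum average.* Without a constraint on the CoV, Markov's inequality bounds the left side of (9) by $\log(1+1/\delta)\le1/\delta^2$. Hence (10) holds with $\varepsilon=1$, and the same argument gives $m\ge(1-o(1))\kappa^{-1}\log N$. The construction above with $\varepsilon=1$ matches this bound. ∎

### H. Proof of Theorem 4

Put $\lambda=\Lambda(t)$. By (3),
$$
\lambda=N^{1+o(1)}e^{-\kappa t},\qquad N^{-2+\eta-o(1)}\le\lambda=O(1).
$$
By passing to subsequences, we may assume that $\lambda$ converges, possibly to zero. For $u\ge0$,
$$
\Pr\{V>u\}=1-\exp(-\lambda e^{-\kappa u}).
$$
Thus $\Pr\{V>u\}/\lambda$ has a positive limit and is dominated by $e^{-\kappa u}$. In particular, $\mathbb E[V]$ and $\mathbb E[V^2]$ are $\Theta(\lambda)$. Cauchy–Schwarz gives $\mathrm{Var}[V]\ge\Pr\{V=0\}\,\mathbb E[V^2]=e^{-\lambda}\mathbb E[V^2]$, so $\mathrm{Var}[V]=\Theta(\lambda)$ as well. If $t-t_N\to\infty$, then $\lambda\to0$ and $\mathbb E[V^2]\sim2\lambda/\kappa^2$. This proves the last assertion of the theorem.

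*Lower bound.* Choose $t'=t+o(1)$ with $\mathbb E[T]\le t'+\mathbb E[V]$. By (3), $\Lambda(t'+u)\sim\lambda e^{-\kappa u}$ for each fixed $u\ge0$. Corollary 1 then gives
$$
\Pr\{T>t'+u\}\ge(1-o(1))\Pr\{V>u\}.
$$
Multiplying by $2u/\lambda$ and applying Fatou's lemma, we get $\mathbb E[(T-t')_+^2]\ge\mathbb E[V^2]-o(\lambda)$.

If $\mathbb E[T]\le t'$, then $\mathrm{Var}[T]\ge\mathbb E[(T-t')_+^2]$. Otherwise,
$$
\mathrm{Var}[T]=\mathbb E[(T-t')^2]-(\mathbb E[T]-t')^2\ge\mathbb E[(T-t')_+^2]-\mathbb E[V]^2.
$$
In both cases, $\mathrm{Var}[T]\ge\mathrm{Var}[V]-o(\lambda)$.

*Upper bound.* Put $\ell=\ell(t)$, and choose $n=N^{1-\eta/4}+O(\ell)$ so that $\ell$ divides $N-n$. Apply Lemma 2 to $n$ tasks and $n$ workers, with both of its parameters equal to $\eta/48$. Since $\kappa t\le3\log N$,
$$
t^2\mathbb E[Y^2]=N^{-2+\eta/2+o(1)}=o(\lambda),\qquad t^2\mathbb E[D^2]\le t^2ne^{-\kappa t}N^{\eta/8}=\lambda N^{-\eta/8+o(1)}=o(\lambda).
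$$

Assign the other $N-n$ tasks to the other $N-n$ workers in balanced batches of size $\ell$, and let $T^\circ$ be their compute time. By (3), the expected number of these batches unfinished at time $t+u$ is $(1+o(1))\lambda g_t(u)$, uniformly in $u\ge0$. By independence and (4),
$$
\Pr\{T^\circ>t+u\}\sim\Pr\{V>u\}
$$
for each fixed $u\ge0$, and the left side is $O(\lambda(1+u)^{-3})$ uniformly in $u\ge0$. Dominated convergence gives
$$
\mathbb E[(T^\circ-t)_+^k]=\mathbb E[V^k]+o(\lambda),\qquad k=1,2.
$$

Finally, the job compute time is
$$
T=\max\bigl(t(1+Y+D),\,T^\circ\bigr)=t+(T^\circ-t)_++\xi,
$$
where $0\le\xi\le t(Y+D)$, so that $\mathbb E[\xi^2]=o(\lambda)$. Hence $\mathbb E[T]=t+\mathbb E[V]+o(1)$ and $\mathrm{Var}[T]=\mathrm{Var}[V]+o(\lambda)$. ∎
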